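\documentclass[11pt,fleqn,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{summary}[theorem]{Summary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\wP}{\widetilde P}
\newcommand{\dg}{\operatorname{diag}}

\title{Rank-completing perturbations of singular Hermitian and symmetric pencils: canonical forms of the random part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-completing perturbation $P(\lambda)+\tau\,UD(\lambda)U^\star$ turns a singular pencil into a regular one with true, prescribed, and random eigenvalues. Hochstenbach, Mehl, and Plestenjak described the outcome for Hermitian pencils and generic complex $U$, and conjectured that the random eigenvalues are generically double in the real symmetric case. In this paper, genericity is replaced by the requirement that the true and prescribed eigenvalues keep their algebraic multiplicities. Under this assumption, all canonical forms under congruence that the perturbed pencil can have are determined, for Hermitian, real symmetric, and complex symmetric pencils. They are characterized by explicit inequalities between the minimal indices of $P$ and the Jordan block sizes and signs of the random eigenvalues. The conjecture is also proved, in a sharper form: for generic $U$, each random eigenvalue of a symmetric pencil has one Jordan block of size two, except for at most one value of $\tau$, at which it is double and semisimple. A formula for the signs is given, and corresponding results are obtained for projections.
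\end{abstract}

\begin{keywords}
Singular Hermitian pencil, singular symmetric pencil, rank-completing perturbation, projection, sign characteristic, minimal indices, invariant Lagrangian subspace, pole placement.
\end{keywords}

\begin{AMS}
15A22, 15A21, 15A18, 15A63, 47A55, 65F15
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{RANK-COMPLETING PERTURBATIONS}{CANONICAL FORMS OF THE RANDOM PART}

\section{Introduction}\label{sec:intro}
We study the generalized eigenvalue problem
\begin{equation}\label{gep}
Ax=\lambda\,Bx
\end{equation}
for $n\times n$ matrices with $A^\star=A$ and $B^\star=B$, where $\star$ is the transpose or the conjugate transpose. The pencil $P(\lambda)=A-\lambda B$ is assumed to be singular, with normal rank $n-k$ for some $k\ge1$. Such pencils arise in optimal control, in the linearization of quadratic eigenvalue problems, and in the solution of bivariate polynomial systems; see \cite{HMP3}. Their invariants under congruence are the minimal indices $m_1\ge\dots\ge m_k$, the eigenvalues with their Jordan block sizes, and, for Hermitian and real symmetric pencils, the sign characteristic. We write $M=m_1+\dots+m_k$ and denote the regular part of $P$ by $R$.

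The classical way to solve \eqref{gep} is to extract $R$ by a staircase algorithm \cite{VD}. Hochstenbach, Mehl, and Plestenjak \cite{HMP1,HMP2} proposed to make the pencil regular instead, by a perturbation of rank $k$, a projection, or an augmentation. The conditioning of these methods is analyzed in \cite{KP}, matrix polynomials are treated in \cite{HMP4}, and a recent account is given in \cite{EKN}. The structure-preserving perturbation, studied in \cite{HMP3}, is
\begin{equation}\label{pert}
\wP(\lambda)=P(\lambda)+\tau\,UD(\lambda)U^\star,
\end{equation}
where $U$ is a constant $n\times k$ matrix, $D$ is a regular $k\times k$ pencil with the symmetry of $P$, and $\tau\ne0$. The eigenvalues of $R$ are called \emph{true}, those of $D$ \emph{prescribed}, and the other eigenvalues of $\wP$ \emph{random}.

The main results of \cite{HMP3}, Theorems~3.2 and~3.5, concern Hermitian pencils. If the prescribed eigenvalues are semisimple and differ from the true ones, and if $U$ is a generic complex matrix, then $R$ is a direct summand of $\wP$ and there are $2M$ random eigenvalues, all simple and nonreal. For real symmetric pencils and generic real $U$, it is conjectured that every random eigenvalue has algebraic multiplicity exactly two \cite[Conj.~5.3]{HMP3}. Mehl, Mehrmann, and Wojtylak \cite{MMW} had proved this for $k=1$, in a study of generic rank-one perturbations and their dependence on $\tau$. Related results are known for generic structured low-rank perturbations of regular pencils \cite{DMM} and for arbitrary rank-one perturbations of unstructured pencils \cite{BR}.

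We call $U$ \emph{admissible} if $\wP$ is regular and every true or prescribed eigenvalue has the same algebraic multiplicity in $\wP$ as in $R\oplus D$. Our main result, Theorem~\ref{thm:main}, determines the outcome of \eqref{pert} for all admissible $U$. It holds for Hermitian, real symmetric, and complex symmetric pencils, and for every regular $D$. Up to congruence, the pencils $\wP$ that occur are exactly the sums $R\oplus\tau D\oplus T$ in which the \emph{random part} $T$ is a regular $2M\times2M$ pencil with the given symmetry, has no true or prescribed eigenvalue, and satisfies
\begin{equation}\label{ineq}
m_1+\dots+m_j\le\nu_j(T),\qquad j=1,\dots,k.
\end{equation}
The numbers $\nu_j(T)$ are read off from the block sizes and signs of $T$ (Definition~\ref{def:nu}). Thus, while the generic result involves the minimal indices only through their sum, the general one involves each of them, and couples them with the sign characteristic.

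Theorem~\ref{thm:generic} then identifies the generic members of this list and proves the conjecture for all $k$. In the symmetric cases, each random eigenvalue generically comes with two nonzero numbers $a$ and $b$ that do not depend on $\tau$. It has a single Jordan block of size two unless $a+b/\tau=0$. For a real eigenvalue of a real pencil, the sign of this block is the sign of $a+b/\tau$.

The proof of \eqref{ineq} has two steps. First, Rosenbrock's pole placement theorem \cite{Ros} reduces the problem to a question on invariant Lagrangian subspaces of $T$. The existence of such subspaces is a classical subject; see, e.g., \cite{FMX}. Second, we show that the Jordan structures of these subspaces have a largest element in the sense of majorization, and we compute it. For the upper bound in this step we borrow an argument from O'Meara's work on quadratic forms over local fields \cite{OM}.

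Section~\ref{sec:prelim} collects the tools and defines $\nu_j$. Perturbations are treated in Section~\ref{sec:pert}, projections in Section~\ref{sec:proj}, and further symmetries in Section~\ref{sec:other}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} conclusions.

\section{Preliminaries}\label{sec:prelim}
We treat three cases together:
\[
\begin{array}{llll}
\mbox{(H)}&\F=\C,&\star=*,&\F_0=\R,\\
\mbox{(RS)}&\F=\R,&\star=\top,&\F_0=\R,\\
\mbox{(CS)}&\F=\C,&\star=\top,&\F_0=\C.
\end{array}
\]
Matrices have entries in $\F$, and $\tau\in\F_0\setminus\{0\}$. On pencils and series, $\star$ acts on the coefficients only. We call $X$ \emph{$\star$-symmetric} if $X^\star=X$. Congruence of pencils by a constant nonsingular matrix over $\F$ is denoted by $\cong$.

As in \cite{HMP3}, a set of matrices is \emph{generic} if its complement lies in the zero set of a nonzero polynomial in the real and imaginary parts of the entries. A semialgebraic set of Lebesgue measure zero lies in such a zero set \cite[Sec.~2.8]{BCR}.

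Let $J_\kappa(\alpha)$ be the upper triangular Jordan block of size $\kappa$, let $\Pi_\kappa$ be the matrix with ones on the antidiagonal and zeros elsewhere, and put $Z_{\alpha,\kappa}(\lambda)=\Pi_\kappa(J_\kappa(\alpha)-\lambda I)$. Given $m_1\ge\dots\ge m_k\ge0$ with sum $M$, let $S=\bigoplus_i J_{m_i}(0)^\top$. Let $C$ be the $k\times M$ matrix whose $i$th row selects the last coordinate of the $i$th block of $S$, and is zero if $m_i=0$. The pair $(C,S)$ is observable, and hence so is $(C,S-KC)$ for every $K$. After a permutation of the singular blocks, the canonical form of \cite{Tho76,Tho91,LR} reads as follows.

\begin{theorem}[Thompson canonical form]\label{thm:tcf}
A $\star$-symmetric pencil with minimal indices $m_1,\dots,m_k$ is congruent to
\begin{equation}\label{tcf}
\begin{bmatrix}R(\lambda)&0&0&0\\0&0&S^\top-\lambda I&C^\top\\0&S-\lambda I&0&0\\0&C&0&0\end{bmatrix},
\end{equation}
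where $R$ is regular and unique up to congruence.

A regular $\star$-symmetric pencil is congruent to a direct sum of parts that belong to one eigenvalue or, in cases {\rm(H)} and {\rm(RS)}, to one nonreal conjugate pair. The part of $\alpha\in\F_0$ is $\bigoplus_i\sigma_iZ_{\alpha,\kappa_i}$, and the part of $\infty$ is $\bigoplus_i\sigma_i\Pi_{\kappa_i}(I-\lambda J_{\kappa_i}(0))$, with signs $\sigma_i=\pm1$. In case {\rm(H)}, the part of a nonreal pair $\alpha,\overline\alpha$ is
\begin{equation}\label{pair}
\bigoplus_i\begin{bmatrix}0&J_{\kappa_i}(\alpha)^*-\lambda I\\J_{\kappa_i}(\alpha)-\lambda I&0\end{bmatrix}.
\end{equation}
In cases {\rm(H)} and {\rm(RS)}, the eigenvalues, block sizes, and signs form a complete set of invariants. In case {\rm(CS)}, the eigenvalues and block sizes do, and the signs can be chosen freely.
\end{theorem}

In particular, a common summand can be cancelled from a congruence of regular pencils. To remove the eigenvalue $\infty$ we use \emph{rotations} $(A,B)\mapsto(cA+sB,\,cB-sA)$, where $c,s\in\R$ and $c^2+s^2=1$. They commute with congruences and preserve minimal indices and block sizes \cite{MMMM}. They multiply each sign by a factor that depends only on the eigenvalue and on the parity of the block size \cite{MNTX}.

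For a square matrix $F$, let $d_j(F)$ be the sum of the $j$ largest degrees of its invariant polynomials. Equivalently, $d_j(F)$ is obtained by adding the sizes of the $j$ largest Jordan blocks of each eigenvalue.

\begin{theorem}[Rosenbrock \cite{Ros}]\label{thm:ros}
A matrix $F\in\F^{M,M}$ is similar to $S-KC$ for some $K\in\F^{M,k}$ if and only if $m_1+\dots+m_j\le d_j(F)$ for $j=1,\dots,k$.
\end{theorem}

Next, consider a list of blocks $(\kappa_i,\sigma_i)$ with integer sizes $\kappa_1\ge\kappa_2\ge\cdots$ and signs $\sigma_i=\pm1$. Go through the list while keeping two running sums of the signs, one for the odd and one for the even sizes. Call a block \emph{opening} if it increases the absolute value of its running sum, and \emph{closing} otherwise. If $p$ blocks of a given parity and of size at least $h$ have the sign $+1$, and $p'$ have the sign $-1$, then $\min(p,p')$ of them are closing. Hence the sizes of the opening and closing blocks do not depend on how blocks of equal size are ordered. By \emph{alternating signs} we mean the signs $+1,-1,+1,\dots$ within each parity class.

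\begin{definition}\label{def:nu}
Let $T$ be a regular $\star$-symmetric pencil, and let $\alpha$ be an eigenvalue with block sizes $\kappa_1\ge\kappa_2\ge\cdots$. All sequences below are continued by zeros.
\begin{enumerate}
\item In case {\rm(H)} with $\alpha\notin\R\cup\{\infty\}$, put $\nu_j(\alpha)=\frac12(\kappa_1+\dots+\kappa_{2j})$.
\item Otherwise, attach signs to the blocks. Use the signs of Theorem~\ref{thm:tcf} if the case is {\rm(H)} or {\rm(RS)} and $\alpha\in\R\cup\{\infty\}$, and use alternating signs in the remaining situations. Let $u_1\ge u_2\ge\cdots$ and $v_1\ge v_2\ge\cdots$ be the sizes of the opening and of the closing blocks, and put
\begin{equation}\label{nu}
\nu_j(\alpha)=\min\Big\{\sum_{i=1}^j\big(\lceil\tfrac{u_i}2\rceil+\lfloor\tfrac{v_i}2\rfloor\big),\ \sum_{i=1}^j\big(\lfloor\tfrac{u_i}2\rfloor+\lceil\tfrac{v_i}2\rceil\big)\Big\}.
\end{equation}
\end{enumerate}
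Finally, $\nu_j(T)$ is the sum of $\nu_j(\alpha)$ over the distinct eigenvalues $\alpha\in\C\cup\{\infty\}$ of $T$.
\end{definition}

The numbers $\nu_j(T)$ are invariant under congruences and rotations. If $\delta_j$ is the number of odd entries in $(v_1,\dots,v_j)$ minus the number of odd entries in $(u_1,\dots,u_j)$, then \eqref{nu} says that
\begin{equation}\label{nu2}
2\nu_j(\alpha)=\sum_{i=1}^j(u_i+v_i)-|\delta_j|.
\end{equation}
In both parts of the definition, $\nu_j(\alpha)$ is at most half the algebraic multiplicity of $\alpha$.

\section{Rank-completing perturbations of Hermitian and symmetric pencils}\label{sec:pert}
In this section, $P$ is a singular $\star$-symmetric pencil of normal rank $n-k$, the $k\times k$ pencil $D$ is regular and $\star$-symmetric, and $\wP$ is given by \eqref{pert}. The pencil $D$ may have nontrivial Jordan blocks and may share eigenvalues with $R$. Without loss of generality $P$ equals \eqref{tcf}, and $U_1,\dots,U_4$ denote the corresponding block rows of $U$. We first make admissibility explicit.

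\begin{proposition}\label{prop:det}
Let $q(\lambda)=\det\left[\begin{smallmatrix}S-\lambda I&U_3\\C&U_4\end{smallmatrix}\right]$ and $q(\infty):=\det U_4$. Then
\begin{equation}\label{det}
\det\wP(\lambda)=(-1)^M\,\tau^k\,\det R(\lambda)\,\det D(\lambda)\,q(\lambda)\,q^\star(\lambda).
\end{equation}
The matrix $U$ is admissible if and only if $q$ is nonzero at all true and prescribed eigenvalues. In particular, admissibility does not depend on $\tau$.
\end{proposition}

\begin{proof}
We have $\wP=V\Sigma V^\star$ with
\[
V=\begin{bmatrix}I&0&0&U_1\\0&I&0&U_2\\0&0&S-\lambda I&U_3\\0&0&C&U_4\end{bmatrix},\qquad
\Sigma=R\oplus\begin{bmatrix}0&I_M\\I_M&0\end{bmatrix}\oplus\tau D,
\]
which gives \eqref{det}. The polynomial $q$ has degree at most $M$, and the coefficient of $\lambda^M$ is $(-1)^M\det U_4$. If $q\not\equiv0$, then the multiplicity of $\infty$ in $\wP$ exceeds that in $R\oplus D$ by $2(M-\deg q)$. The criterion follows, because the spectrum of $R\oplus D$ is nonempty and, in case (H), closed under conjugation.
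\end{proof}

If $U_4$ is invertible, put $K_i=U_iU_4^{-1}$ for $i=1,2,3$. Let $Q$ be the matrix that subtracts $K_i$ times the fourth block row from the $i$th one, and then multiplies the fourth by $U_4^{-1}$. Then $QU=[\,0\ \ 0\ \ 0\ \ I\,]^\top$ and
\begin{equation}\label{cond}
Q\wP Q^\star=\begin{bmatrix}R&G_1&0&0\\G_1^\star&G_2&F^\star-\lambda I&G_4^\star\\0&F-\lambda I&0&0\\0&G_4&0&\tau D\end{bmatrix},
\end{equation}
where
\[
F=S-K_3C,\quad G_1=-K_1C,\quad G_2=-K_2C-(K_2C)^\star,\quad G_4=U_4^{-1}C.
\]
Moreover, $q(\lambda)=\det U_4\,\det(F-\lambda I)$. For any $F\in\F^{M,M}$ and any $\star$-symmetric $M\times M$ pencil $H$, we write
\[
T_{F,H}(\lambda)=\begin{bmatrix}H(\lambda)&F^\star-\lambda I\\F-\lambda I&0\end{bmatrix}.
\]
This pencil is regular, does not have the eigenvalue $\infty$, and has the inverse
\begin{equation}\label{inv}
T_{F,H}(\lambda)^{-1}=\begin{bmatrix}0&(F-\lambda I)^{-1}\\(F^\star-\lambda I)^{-1}&-(F^\star-\lambda I)^{-1}H(\lambda)(F-\lambda I)^{-1}\end{bmatrix}.
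\end{equation}

\begin{theorem}\label{thm:split} (Cf.~\cite[Thm.~3.2]{HMP3})
\begin{enumerate}
\item If $U$ is admissible, then $\wP\cong R\oplus\tau D\oplus T$, where $T$ is regular of size $2M$ and has no true or prescribed eigenvalue.
\item If in addition $U_4$ is invertible, then there is a nonsingular matrix $X=[\,X_1\ X_4\ X_2\ X_3\,]$ such that
\[
X^\star\wP X=R\oplus\tau D\oplus T_{F,H},\qquad F=S-K_3C,\quad H=H_0+\tau^{-1}H_1.
\]
Here $H_0,H_1,X_1,X_3,X_4$ do not depend on $\tau$. We have $U^\star X_1=0$, $U^\star X_3=0$, $U^\star X_4=I$, and $U^\star X_2g\ne0$ for every eigenvector $g$ of $F$.
\item Conversely, fix $\tau$, let $F=S-K_3C$ have no true or prescribed eigenvalue, and let $H$ be any $\star$-symmetric $M\times M$ pencil. Then $\wP\cong R\oplus\tau D\oplus T_{F,H}$ for some admissible $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
After a rotation, $\infty$ is not an eigenvalue of $\wP$. In the coordinates \eqref{tcf} of the rotated pencil, $U_4$ is then invertible by \eqref{det}. So 1) follows from 2).

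2) By Proposition~\ref{prop:det}, $F$ has no true or prescribed eigenvalue. Therefore there are constant matrices $Y_1,Z_1,Y_4,Z_4$ with
\begin{equation}\label{sylv}
R(\lambda)Y_1+Z_1(F-\lambda I)=-G_1,\qquad D(\lambda)Y_4+Z_4(F-\lambda I)=-G_4.
\end{equation}
Indeed, for $R=R_A-\lambda R_B$ the first equation means $Z_1=-R_BY_1$ and $R_AY_1-R_BY_1F=-G_1$. Triangularizing $F$ shows that the latter has a unique solution. The second equation is solved in the same way.

Let $E_1,\dots,E_4$ be the block columns of $I_n$, and define
\begin{align*}
X_1&=Q^\star(E_1+E_3Z_1^\star),&X_2&=Q^\star(E_2+E_1Y_1+\tau^{-1}E_4Y_4),\\
X_4&=Q^\star(E_4+E_3Z_4^\star),&X_3&=Q^\star E_3.
\end{align*}
The matrix $X$ is nonsingular. By \eqref{cond}, the equations \eqref{sylv} state that $X_1^\star\wP X_2=0$ and $X_4^\star\wP X_2=0$. The other blocks are read off from \eqref{cond}, and we obtain the asserted form with
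\begin{equation}\label{H01}
\begin{aligned}
H_0&=G_2+G_1^\star Y_1+Y_1^\star G_1+Y_1^\star RY_1,\\
H_1&=G_4^\star Y_4+Y_4^\star G_4+Y_4^\star DY_4.
\end{aligned}
\end{equation}
The relations for $X_1,X_3,X_4$ follow from $QU=E_4$. If $Fg=\alpha g$ with $g\ne0$, then $Cg\ne0$ by observability, and \eqref{sylv} gives
\[
U^\star X_2g=\tau^{-1}Y_4g=-\tau^{-1}D(\alpha)^{-1}U_4^{-1}Cg\ne0.
\]

3) We first show that every $\star$-symmetric $M\times M$ pencil has the form
\begin{equation}\label{onto}
-K_2C-(K_2C)^\star+Z(F-\lambda I)+(F^\star-\lambda I)Z^\star
\end{equation}
with constant $K_2$ and $Z$. The expression is real linear in $(K_2,Z)$, and a $\star$-symmetric $Z$ produces any desired coefficient of $\lambda$. So it suffices to obtain all constant $\star$-symmetric matrices with $Z^\star=-Z$. If this were impossible, some $\star$-symmetric $Y\ne0$ would satisfy
\[
\operatorname{Re}\operatorname{tr}\big(-2K_2CY+Z(FY-YF^\star)\big)=0
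\]
for all $K_2$ and all $Z=-Z^\star$. This forces $CY=0$ and, on taking $Z=(FY-YF^\star)^*$, also $FY=YF^\star$. Then $CF^sY=CY(F^\star)^s=0$ for all $s\ge0$, which contradicts observability.

Now take $U_1=0$, $U_2=K_2$, $U_3=K_3$, and $U_4=I$. This $U$ is admissible, $H_0=G_2$, and $H_1$ does not depend on $K_2$. Choose $K_2$ and $Z$ so that \eqref{onto} equals $H-\tau^{-1}H_1$. Multiplication by $\left[\begin{smallmatrix}I&Z\\0&I\end{smallmatrix}\right]$ on the left and by its $\star$-transpose on the right turns $T_{F,H_0+\tau^{-1}H_1}$ into $T_{F,H}$.
\end{proof}

In view of Theorem~\ref{thm:ros}, it remains to find how large the numbers $d_j(F)$ can be when $T\cong T_{F,H}$ is given. The next two lemmas show that their maxima are $\nu_j(T)$, and that one matrix $F$ attains all of them.

\begin{lemma}\label{lem:upper}
If $T\cong T_{F,H}$, then $d_j(F)\le\nu_j(T)$ for all $j\ge1$.
\end{lemma}

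\begin{proof}
Assume $T=T_{F,H}$ and fix $j$. For $\alpha\in\C$, let $\mu_1,\dots,\mu_\ell$ be the sizes of the $j$ largest Jordan blocks of $F$ at $\alpha$, where $\ell<j$ if there are fewer blocks. Let $s(\alpha)$ be their sum, so that $d_j(F)=\sum_\alpha s(\alpha)$. Put $t=\lambda-\alpha$. The upper right entry of $(J_\mu(\alpha)-\lambda I)^{-1}$ is $-t^{-\mu}$. Hence there are constant $M\times\ell$ matrices $V_1,V_2$, real if $F$ and $\alpha$ are real, with
\begin{equation}\label{corner}
V_1^\star(F-\lambda I)^{-1}V_2=\Delta:=\dg(t^{-\mu_1},\dots,t^{-\mu_\ell}).
\end{equation}

\noindent{\it Case (1): $\nu_j(\alpha)$ is given by \eqref{nu}.}
We show that $s(\alpha)\le\nu_j(\alpha)$, and may assume $\ell\ge1$. For nonreal $\alpha$ in case (RS) we regard $T$ as complex symmetric, so we may also assume $\alpha\in\F_0$.

We work over the field $\F((t))$ of formal Laurent series. For a nonsingular $\star$-symmetric matrix $\Phi$ over this field, let $w(\Phi)$ be its Witt index, that is, the largest dimension of a subspace on which the form $y^\star\Phi x$ vanishes. Let $\Phi=\dg(\sigma_it^{-\kappa_i})$ with arbitrary integers $\kappa_i$, and with alternating signs in case (CS). Then
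\begin{equation}\label{witt}
w(\Phi)=\mbox{the number of closing blocks in the list }(\kappa_i,\sigma_i).
\end{equation}
This is a case of Springer's theorem, and can be seen as follows. Two entries of equal parity and opposite signs form a hyperbolic plane, and the largest number of disjoint pairs of this kind is the number of closing blocks. After their removal, the entries of each parity have equal signs, and in case (CS) at most one of each parity is left. In $x^\star\Phi x$ the remaining even entries contribute a series of even order and the odd ones a series of odd order, unless the corresponding coordinates vanish. So the remaining form is anisotropic, and \eqref{witt} follows from Witt's decomposition theorem \cite{Sch}.

By \eqref{inv} and \eqref{corner},
\[
\Gamma:=-(V_1\oplus V_2)^\star\,T^{-1}\,(V_1\oplus V_2)=-\begin{bmatrix}0&\Delta\\\Delta&*\end{bmatrix}.
\]
This matrix has size $2\ell$ and Witt index $\ell$, and $\det\Gamma=\pm t^{-2s(\alpha)}$. A congruence that is invertible over $\F[[t]]$ brings it to the form
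\[
\Gamma'=\dg(\eta_it^{-\gamma_i}),\qquad\eta_i=\pm1,\quad\gamma_1\ge\dots\ge\gamma_{2\ell},
\]
with alternating signs in case (CS). To obtain it, use a constant congruence to make the first diagonal entry one of lowest order, eliminate with this pivot, repeat, and finally scale by square roots of units. Comparing determinants gives $\sum_i\gamma_i=2s(\alpha)$.

By \eqref{witt}, the list $(\gamma_i,\eta_i)$ has $\ell$ closing blocks, of sizes $v_1'\ge\dots\ge v_\ell'$, and thus $\ell$ opening blocks, of sizes $u_1'\ge\dots\ge u_\ell'$. Both running sums therefore end at zero, so that equally many of the $u_i'$ and of the $v_i'$ are odd. It follows that
\begin{equation}\label{sa}
s(\alpha)=\sum_{i=1}^\ell\big(\lceil\tfrac{u_i'}2\rceil+\lfloor\tfrac{v_i'}2\rfloor\big)=\sum_{i=1}^\ell\big(\lfloor\tfrac{u_i'}2\rfloor+\lceil\tfrac{v_i'}2\rceil\big).
\end{equation}
It now suffices to prove $u_i'\le u_i$ and $v_i'\le v_i$.

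Let $(\kappa_i,\sigma_i)$ be the blocks of $T$ at $\alpha$, and let $\Phi=\dg(\sigma_it^{-\kappa_i})$. With $z=[\,1\ \ t\ \dots\ t^{\kappa-1}\,]^\top$, the matrices $-Z_{\alpha,\kappa}^{-1}$ and $t^{-\kappa}zz^\top$ differ by a polynomial. By Theorem~\ref{thm:tcf}, we can therefore write
\[
\Gamma'=Y^\star\Phi Y+E
\]
with matrices $Y$ and $E$ over $\F[[t]]$. Fix $h\ge1$, and let $\Gamma_h$ and $\Phi_h$ be the principal submatrices of $\Gamma'$ and $\Phi$ given by $\gamma_i\ge h$ and $\kappa_i\ge h$, respectively. Then
\[
\Gamma_h=Y_h^\star\Phi_hY_h+E_h,
\]
where $Y_h$ is a submatrix of $Y$, and $E_h$ is $\star$-symmetric with poles of order at most $h-1$. The entries of $\Gamma_h^{-1}E_h$ lie in $t\,\F[[t]]$, so the binomial series defines an invertible matrix $\Theta=(I-\Gamma_h^{-1}E_h)^{1/2}$. It satisfies $\Theta^\star\Gamma_h=\Gamma_h\Theta$, whence
\[
\Theta^\star\Gamma_h\Theta=\Gamma_h-E_h=Y_h^\star\Phi_hY_h.
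\]
Thus $Y_h$ has full column rank, and $\Gamma_h$ is congruent to the restriction of $\Phi_h$ to a subspace. Passing to a subspace cannot increase the Witt index, and decreases it by at most the codimension. Hence
\[
w(\Gamma_h)\le w(\Phi_h),\qquad\dim\Gamma_h-w(\Gamma_h)\le\dim\Phi_h-w(\Phi_h).
\]
By \eqref{witt}, these inequalities compare the numbers of closing and of opening blocks of size at least $h$. They hold for all $h\ge1$, and $u_i,v_i\ge0$. So $v_i'\le v_i$ and $u_i'\le u_i$, and \eqref{sa} gives $s(\alpha)\le\nu_j(\alpha)$.

\noindent{\it Case (2): the pencil is Hermitian and $\alpha$ is nonreal.}
The Jordan blocks of $F^*$ at $\alpha$ have the same sizes as those of $F$ at $\overline\alpha$. Apply \eqref{corner} to both off-diagonal blocks of \eqref{inv}. This yields constant matrices $V,V'$ such that $V'T^{-1}V$ is square of size at most $2j$ and has determinant $\pm t^{-s(\alpha)-s(\overline\alpha)}$. By the local Smith form of $T$ and the Cauchy--Binet formula, such a determinant has a pole of order at most $\kappa_1+\dots+\kappa_{2j}$. Hence $s(\alpha)+s(\overline\alpha)\le\nu_j(\alpha)+\nu_j(\overline\alpha)$.

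Summing over the eigenvalues completes the proof.
\end{proof}

\begin{lemma}\label{lem:attain}
Let $T$ be a regular $\star$-symmetric pencil of size $2M$ without the eigenvalue $\infty$, and suppose that $\nu_k(T)\ge M$. Then $T\cong T_{F,H}$ for some $F$ and $H$ with $d_j(F)\ge\nu_j(T)$ for all $j\ge1$. The matrix $F$ may be replaced by any similar matrix over $\F$.
\end{lemma}

\begin{proof}
Write $T=T_A-\lambda T_B$. The matrix $\mathcal A=T_B^{-1}T_A$ is selfadjoint for the form $[x,y]=y^\star T_Bx$. A subspace is \emph{Lagrangian} if it equals its orthogonal complement for this form. Suppose that $\mathcal L$ is Lagrangian and invariant under $\mathcal A$. Take a basis matrix $V_2$ of $\mathcal L$, define $F$ by $\mathcal AV_2=V_2F^\star$, and choose $V_1$ with $V_1^\star T_BV_2=I$. Then $[\,V_1\ V_2\,]$ is nonsingular and transforms $T$ into a pencil $T_{F,H}$. Changing the basis of $\mathcal L$ replaces $F$ by an arbitrary similar matrix. So we have to find such an $\mathcal L$ with $d_j(\mathcal A|_{\mathcal L})\ge\nu_j(T)$ for all $j$.

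We do this for each eigenvalue or conjugate pair separately. For a nonreal pair in case (H), we take from the $i$th summand of \eqref{pair} the root subspace of $\alpha$ if $i$ is odd, and that of $\overline\alpha$ if $i$ is even. This contributes $\kappa_1+\dots+\kappa_{2j}$ to $d_j$, as required. For a nonreal pair in case (RS), we use the complex symmetric construction at $\alpha$ and its conjugate at $\overline\alpha$. The two subspaces are orthogonal, and their sum has a real basis.

It remains to treat a part $\bigoplus_i\sigma_iZ_{\alpha,\kappa_i}$ with the signs of Definition~\ref{def:nu}. On it, the form and the nilpotent matrix $N=\mathcal A-\alpha I$ are real, so we work over $\R$ and complexify at the end if necessary. A block $(\kappa,\sigma)$ has a generator $e$ such that, for real polynomials $f_1,f_2$,
\begin{equation}\label{coef}
[f_1(N)e,f_2(N)e]=\sigma\cdot\big(\mbox{coefficient of $t^{\kappa-1}$ in }f_1(t)f_2(t)\big).
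\end{equation}
The hypothesis forces every $\nu_k(\alpha)$ to equal half the algebraic multiplicity of $\alpha$. By \eqref{nu2}, there are then as many odd opening as odd closing blocks. In other words, the signs of the odd blocks add up to zero.

\smallskip
\noindent{\it Claim.} If the signs of the odd blocks add up to zero, then there is an $N$-invariant Lagrangian subspace that contains, for each $j$, an invariant subspace with at most $j$ generators and of dimension at least $\nu_j$. Here $\nu_j$ is the number \eqref{nu}.

\smallskip
An invariant subspace with $j$ generators has dimension at most the sum of the $j$ largest Jordan block sizes of the space that contains it. So the claim implies the lemma.

We prove the claim by induction on the dimension, the zero space being trivial. Append closing blocks of size zero, with generator $0$, until the even running sum also ends at zero. This does not change the sequences $u$ and $v$. Consider the initial segment of the list that ends with the first closing block. Its other blocks are opening, so those of equal parity have equal signs. At least one of them has the parity of the closing block, and then it has the opposite sign.

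Put $a=u_1$ and $c=v_1$. Let the first block be $(a,\sigma)$ with generator $e_1$, and let the first closing block have generator $e_3$. We construct a vector $x$ with $[N^sx,x]=0$ for all $s\ge0$. The invariant subspace $\mathcal X$ generated by $x$ then satisfies $\mathcal X\subseteq\mathcal X^\perp$, and $\mathcal X^\perp/\mathcal X$ inherits a nondegenerate form and a selfadjoint nilpotent map. We will show that the odd signs of this quotient again add up to zero, and that its numbers $\nu_j'$, with $\nu_0'=0$, satisfy
\begin{equation}\label{rec}
\nu_j=\dim\mathcal X+\nu'_{j-1},\qquad j\ge1.
\end{equation}
The preimage in $\mathcal X^\perp$ of the Lagrangian subspace given by the induction hypothesis then proves the claim.

\noindent{\it Case (A): $a$ and $c$ have equal parity.}
The first closing block is $(c,-\sigma)$. Put
\[
x=N^{(a-c)/2}e_1+e_3.
\]
By \eqref{coef}, the two terms contribute to $[N^sx,x]$ only for $s=c-1$, where they cancel. We have $\dim\mathcal X=(a+c)/2$, so $\mathcal X$ is Lagrangian in the sum of the two blocks, and the quotient consists of the other blocks. The rest of the initial segment is still opening, and the running sums at its end are unchanged. The new sequences are therefore $(u_2,u_3,\dots)$ and $(v_2,v_3,\dots)$, and \eqref{rec} follows from \eqref{nu2}.

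\noindent{\it Case (B): $a$ and $c$ have different parities.}
There is an odd block, hence an odd closing block, and so $c\ge1$. Let $p$ be the first index for which $b=u_p$ has the parity of $c$. This block lies in the initial segment, and $a\ge u_{p-1}>b\ge c$. Let it have sign $\eta$ and generator $e_2$. The first closing block is then $(c,-\eta)$. With $\rho=\sigma\eta/4$, put
\begin{align*}
x&=N^{(a-c+1)/2}e_1+N^{(b-c)/2}(I-\rho N)e_2+(I+\rho N)e_3,\\
z&=N^{(a-b-1)/2}e_1-\sigma\eta\,(I-\rho N)^{-1}e_2.
\end{align*}
By \eqref{coef}, $[N^sx,x]$ is the coefficient of $t^{c-1}$ in
\[
t^s\big(\sigma t+\eta(1-\rho t)^2-\eta(1+\rho t)^2\big)=0.
\]
The three terms of $x$ generate subspaces of dimensions $(a+c-1)/2$, $(b+c)/2$, and $c$. The first is the largest, so $\dim\mathcal X=(a+c-1)/2$. Within the sum of the three blocks, the quotient $\mathcal X^\perp/\mathcal X$ thus has dimension $b+1$.

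The first two blocks contribute to $[N^sx,z]$ only for $s=(b+c)/2-1$, with the values $\sigma$ and $-\sigma$. Hence $z\in\mathcal X^\perp$. Moreover $[N^bz,z]=\sigma$, because $N^be_2=0$. So $N^bz\notin\mathcal X$, and the three blocks give rise to the single block $(b+1,\sigma)$ in the quotient.

The new list is obtained by deleting $(a,\sigma)$ and $(c,-\eta)$ and writing $(b+1,\sigma)$ in place of $(b,\eta)$. It is still ordered, since $u_{p-1}\ge b+1$. What is left of the initial segment is opening, and the running sums at its end are unchanged. The new sequences are
\[
(u_2,\dots,u_{p-1},\,u_p+1,\,u_{p+1},\dots)\qquad\mbox{and}\qquad(v_2,v_3,\dots).
\]
To check \eqref{rec}, note that $|\delta_j|$ is unchanged if we count entries with the parity of $c$ instead of odd entries. Do so for both lists. For $j<p$ we have $\delta_j\ge1$ and $\delta'_{j-1}=\delta_j-1$, while the sum in \eqref{nu2} drops by $a+c$. For $j\ge p$ we have $\delta'_{j-1}=\delta_j$, while the sum drops by $a+c-1$. In both situations $2\nu_j-2\nu'_{j-1}=a+c-1$, which is \eqref{rec}.
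\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $P$ be a singular Hermitian, real symmetric, or complex symmetric pencil with regular part $R$ and minimal indices $m_1\ge\dots\ge m_k$ of sum $M$. Let $D$ be a regular $k\times k$ pencil of the same type, and let $\tau\in\F_0\setminus\{0\}$. A pencil is congruent to $P+\tau\,UDU^\star$ for some admissible $U\in\F^{n,k}$ if and only if it is congruent to
\[
R\oplus\tau D\oplus T,
\]
where $T$ is a regular $\star$-symmetric $2M\times2M$ pencil that has no eigenvalue in common with $R$ or $D$ and satisfies
\[
m_1+\dots+m_j\le\nu_j(T),\qquad j=1,\dots,k.
\]
\end{theorem}

\begin{proof}
Let $U$ be admissible. After a rotation, $\infty$ is not an eigenvalue of $\wP$, and so $U_4$ is invertible. Theorem~\ref{thm:split} gives the decomposition with $T=T_{F,H}$ and $F=S-K_3C$. By Theorem~\ref{thm:ros} and Lemma~\ref{lem:upper},
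\[
m_1+\dots+m_j\le d_j(F)\le\nu_j(T).
\]

Conversely, let $T$ be as stated. After a rotation, $\infty$ is not an eigenvalue of $T$. The inequality for $j=k$ is the hypothesis of Lemma~\ref{lem:attain}. Hence $T\cong T_{F,H}$ with $d_j(F)\ge m_1+\dots+m_j$ for $j=1,\dots,k$. By Theorem~\ref{thm:ros} we may take $F=S-K_3C$. The eigenvalues of $F$ are eigenvalues of $T$, so they are neither true nor prescribed. Part 3) of Theorem~\ref{thm:split} now provides $U$.
\end{proof}

The next theorem describes the generic situation. Its second part proves \cite[Conj.~5.3]{HMP3}; for $k=1$, compare \cite{MMW}.

\begin{theorem}\label{thm:generic} (Cf.~\cite[Thm.~3.5]{HMP3})
Let $P$ and $D$ be as in Theorem~\ref{thm:main}, with $P$ in the form \eqref{tcf}. There is a generic set $\Omega\subseteq\F^{n,k}$ such that every $U\in\Omega$ is admissible, $U_4$ is invertible, and $F=S-K_3C$ has $M$ distinct eigenvalues $\alpha_1,\dots,\alpha_M$. Moreover, the following statements hold for all $U\in\Omega$ and all $\tau\in\F_0\setminus\{0\}$.
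\begin{enumerate}
\item In case {\rm(H)}, the random eigenvalues are $\alpha_1,\dots,\alpha_M,\overline\alpha_1,\dots,\overline\alpha_M$, and they are simple. A right eigenvector $x$ satisfies $U^*x\ne0$ for $\alpha_i$ and $U^*x=0$ for $\overline\alpha_i$.
\item In cases {\rm(RS)} and {\rm(CS)}, the random eigenvalues are $\alpha_1,\dots,\alpha_M$, and each has algebraic multiplicity exactly two. The root subspace of $\alpha_i$ meets $\ker U^\top$ in a line, spanned by an eigenvector that does not depend on $\tau$.
\item In cases {\rm(RS)} and {\rm(CS)}, let $g_i$ be an eigenvector of $F$ for $\alpha_i$, chosen real if $F$ and $\alpha_i$ are real. Then
\begin{equation}\label{ab}
a_i=g_i^\top\big(G_2-G_1^\top R(\alpha_i)^{-1}G_1\big)g_i,\qquad b_i=-g_i^\top G_4^\top D(\alpha_i)^{-1}G_4g_i
\end{equation}
are nonzero. The eigenvalue $\alpha_i$ is semisimple if $\tau=-b_i/a_i$, and has one Jordan block of size two otherwise. For real $\alpha_i$ in case {\rm(RS)}, the sign of this block is the sign of $a_i+b_i/\tau$.
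\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Omega$ consist of those $U$ for which $U_4$ is invertible, the eigenvalues of $F$ are simple and neither true nor prescribed, and in addition $F$ and $F^*$ have no common eigenvalue in case (H), while all $a_i$ and $b_i$ are nonzero in the other cases. These matrices are admissible by Proposition~\ref{prop:det}. The set $\Omega$ is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}, so it is generic if its complement has measure zero.

Use $(K_1,K_2,K_3,U_4^{-1})$ as coordinates on the set where $U_4$ is invertible. The conditions on the spectrum of $F$ say that a discriminant and some resultants are nonzero. These are polynomials in the real and imaginary parts of $K_3$. They do not vanish identically, because by Theorem~\ref{thm:ros} every matrix in $\F^{M,M}$ with simple eigenvalues is similar to some $S-K_3C$. So these conditions hold for almost all $K_3$.

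Fix such a $K_3$, let $\star=\top$, and put $c_i=Cg_i\ne0$. Then
\[
a_i=-2g_i^\top K_2c_i-(K_1c_i)^\top R(\alpha_i)^{-1}K_1c_i,\qquad
b_i=-(U_4^{-1}c_i)^\top D(\alpha_i)^{-1}U_4^{-1}c_i.
\]
The first expression is a nonzero polynomial in $(K_1,K_2)$. The second is a nonzero polynomial in $U_4^{-1}$, since $D(\alpha_i)^{-1}$ is symmetric and nonzero. By Fubini's theorem, the complement of $\Omega$ has measure zero.

Now let $U\in\Omega$ and apply part 2) of Theorem~\ref{thm:split}. For $T_{F,H}=T_A-\lambda T_B$ we have
\[
T_B^{-1}T_A=\begin{bmatrix}F&0\\ *&F^\star\end{bmatrix},
\]
which gives the random eigenvalues and their algebraic multiplicities. An eigenvector $f$ of $F^\star$ yields the eigenvector $X_3f$ of $\wP$, which lies in $\ker U^\star$ and does not depend on $\tau$. An eigenvector $g$ of $F$ yields a root vector of the form $X_2g+X_3\xi$, which does not lie in $\ker U^\star$. This proves 1) and 2).

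For 3), equation \eqref{sylv} gives $Y_1g_i=-R(\alpha_i)^{-1}G_1g_i$ and $Y_4g_i=-D(\alpha_i)^{-1}G_4g_i$. Inserting this into \eqref{H01}, we find
\[
g_i^\top H_0(\alpha_i)g_i=a_i,\qquad g_i^\top H_1(\alpha_i)g_i=b_i.
\]
Let $F^\top f_i=\alpha_if_i$ with $f_i^\top g_i=1$, and put $t=\lambda-\alpha_i$. Then $(F-\lambda I)^{-1}=-t^{-1}g_if_i^\top+O(1)$, and \eqref{inv} yields
\[
T_{F,H}(\lambda)^{-1}=-\frac{a_i+b_i/\tau}{t^2}\begin{bmatrix}0\\f_i\end{bmatrix}\begin{bmatrix}0\\f_i\end{bmatrix}^\top+O(t^{-1}).
\]
The order of the pole is the size of the largest Jordan block, which proves the statement on block sizes. The sign follows by comparison with $(\sigma Z_{\alpha_i,2})^{-1}=-\sigma t^{-2}\dg(1,0)+O(t^{-1})$, since a real congruence preserves the inertia of the coefficient of $t^{-2}$.
\end{proof}

\begin{summary}\rm
For admissible $U$, the perturbed pencil has three direct summands.
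\begin{enumerate}
\item \emph{True part}: the pencil $R$, with its Jordan blocks and signs. It is carried by a deflating subspace that does not depend on $\tau$ and lies in $\ker U^\star$.
\item \emph{Prescribed part}: the pencil $\tau D$, with its Jordan blocks and signs. It is carried by a deflating subspace that does not depend on $\tau$ and on which $U^\star$ is injective.
\item \emph{Random part}: a pencil of size $2M$ whose eigenvalues do not depend on $\tau$ and differ from those of the other two parts. Apart from this, its canonical form is restricted only by \eqref{ineq}.
\end{enumerate}
\end{summary}

\begin{remark}\rm
Theorem~\ref{thm:generic} shows why the eigenvector test of \cite{HMP1} does not work for real symmetric perturbations. For $U\in\Omega$ and $\tau\ne-b_i/a_i$, the eigenvector of $\alpha_i$ lies in $\ker U^\top$, just as for a true eigenvalue. The second vector of any Jordan chain at $\alpha_i$ does not lie in $\ker U^\top$. The test therefore has to be applied to the root subspace.
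\end{remark}

\begin{remark}\rm
If $T$ has $M$ distinct eigenvalues, each with one block of size two, then $\nu_1(T)=M$ and \eqref{ineq} holds. By Theorem~\ref{thm:main}, the signs of such real random eigenvalues can be chosen arbitrarily. On the other hand, in cases (H) and (RS), a pencil $T=\bigoplus_iZ_{\alpha,2\mu_i}$ with real $\alpha$ and $\mu_1\ge\mu_2\ge\cdots$ has $\nu_j(T)=\mu_1+\dots+\mu_j$. Hence, in these cases, the set of attainable random parts determines all nonzero minimal indices of $P$.
\end{remark}

\section{Structure-preserving projections}\label{sec:proj}
We now consider the pencils $W^\star PW$ with $W\in\F^{n,n-k}$. We call $W$ \emph{admissible} if $W^\star PW$ is regular and every true eigenvalue has the same algebraic multiplicity in $W^\star PW$ as in $R$. The same random parts occur as before, and the generic result corresponds to $\tau=\infty$.

\begin{theorem}\label{thm:proj} (Cf.~\cite[Thm.~4.3]{HMP3})
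Let $P$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Up to congruence, the pencils $W^\star PW$ with admissible $W$ are exactly the sums $R\oplus T$ in which $T$ is a regular $\star$-symmetric $2M\times2M$ pencil that has no true eigenvalue and satisfies \eqref{ineq}.
\item There is a generic set of admissible $W$ for which the following holds. In case {\rm(H)}, $T$ has $2M$ simple nonreal eigenvalues. In cases {\rm(RS)} and {\rm(CS)}, $T$ has $M$ distinct eigenvalues, each with one Jordan block of size two.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $W$ be admissible. After a rotation, $W^\star BW$ is invertible, and we may assume that $P$ equals \eqref{tcf}. Choose $U\in\F^{n,k}$ such that $\ker U^\star$ is the range of $W$. The matrix $U_4$ is invertible, since otherwise this range would contain a nonzero vector $E_4\xi$, which lies in $\ker B$.

The range of $W$ is that of $Q^\star[\,E_1\ E_2\ E_3\,]$. So $W^\star PW$ is congruent to the leading $3\times3$ block submatrix of \eqref{cond}, whose determinant is
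\[
\pm\det R(\lambda)\,\det(F-\lambda I)\,\det(F^\star-\lambda I).
\]
Hence $F$ has no true eigenvalue. The proof of part 2) of Theorem~\ref{thm:split}, with the fourth block row and column omitted, gives $W^\star PW\cong R\oplus T_{F,H_0}$. Theorem~\ref{thm:ros} and Lemma~\ref{lem:upper} yield \eqref{ineq}.

Conversely, let $T$ be as stated. As in the proof of Theorem~\ref{thm:main}, we may assume that $T=T_{F,H}$ with $F=S-K_3C$. Choose $K_2$ and $Z$ so that \eqref{onto} equals $H$, and take $U_1=0$, $U_2=K_2$, $U_3=K_3$, $U_4=I$. A basis matrix $W$ of $\ker U^\star$ then satisfies $W^\star PW\cong R\oplus T_{F,G_2}\cong R\oplus T$.

2) Almost every $W$ has the form $\left[\begin{smallmatrix}I\\-K^\star\end{smallmatrix}\right]W_0$ with invertible $W_0$. We can then take $U=\left[\begin{smallmatrix}K\\I\end{smallmatrix}\right]$, so that $K_1,K_2,K_3$ are the block rows of $K$. The proof of Theorem~\ref{thm:generic} applies with the coordinates $(K,W_0)$, with $H_0$ in place of $H$, and with $a_i$ in place of $a_i+b_i/\tau$.
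\end{proof}

\section{Other symmetry structures}\label{sec:other}
Complex pencils that are $*$-even, $*$-odd, skew-Hermitian, or $*$-(anti-)palindromic become Hermitian after a Cayley transformation, if needed, and multiplication of coefficients by $i$; see \cite[Sec.~5]{HMP3}. These operations commute with congruence, so the results for case (H) apply to the transformed pencils.

Structures defined by the transpose are not covered by this reduction. For them we obtain the generic result. In particular, real even pencils can be given simple random eigenvalues by a real structure-preserving perturbation.

\begin{theorem}\label{thm:other}
Let $\F$ be $\R$ or $\C$, and let $P=A-\lambda B$ be singular of normal rank $n-k$ with $A^\top=\varepsilon_AA$ and $B^\top=\varepsilon_BB$, where $\varepsilon_A,\varepsilon_B\in\{\pm1\}$ are not both $1$. Let $R$ be its regular part and $M$ the sum of its right minimal indices. Let $D$ be a regular $k\times k$ pencil with the same symmetry; for $\varepsilon_A=\varepsilon_B=-1$ this requires $k$ to be even. Then, for generic $U\in\F^{n,k}$ and all $\tau\in\F\setminus\{0\}$,
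\[
P+\tau\,UDU^\top\cong R\oplus\tau D\oplus T,
\]
where the eigenvalues of $T$ do not depend on $\tau$ and are neither true nor prescribed. If $\varepsilon_A\ne\varepsilon_B$, then $T$ has $2M$ simple eigenvalues $\pm\alpha_1,\dots,\pm\alpha_M$. If $\varepsilon_A=\varepsilon_B=-1$, then $T$ has $M$ distinct eigenvalues, each double and semisimple.
\end{theorem}

\begin{proof}
By \cite{Tho91}, $P$ is congruent to a pencil whose first, third, and fourth block rows are as in \eqref{tcf}, whose $(2,2)$ block is zero, and whose other blocks are determined by the symmetry. Hence the first, third, and fourth block rows of \eqref{cond} are unchanged. Only these rows are needed for the elimination in part 2) of Theorem~\ref{thm:split}. If $F$ has no true or prescribed eigenvalue, we thus obtain the decomposition with
\[
T=\begin{bmatrix}H(\lambda)&\varepsilon_AF^\top-\lambda\varepsilon_BI\\F-\lambda I&0\end{bmatrix}
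\]
for some pencil $H$. As in the proof of Theorem~\ref{thm:generic}, for generic $U$ the eigenvalues of $F$ and $-F$ are $2M$ distinct numbers that are neither true nor prescribed. This settles the case $\varepsilon_A\ne\varepsilon_B$. In the other case, each eigenvalue $\alpha_i$ of $F$ is a double eigenvalue of $T$. It is semisimple because $T(\alpha_i)$ is skew-symmetric of even size and so has even nullity.
\end{proof}

\section{Examples}\label{sec:ex}
We illustrate the results by three exact computations.

\begin{example}\rm
Consider the real symmetric data
\[
P(\lambda)=\begin{bmatrix}0&-\lambda&1\\-\lambda&0&0\\1&0&0\end{bmatrix},\qquad U=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad D(\lambda)=2-\lambda,
\]
taken, up to a permutation, from \cite[Sec.~5]{HMP3}. Here $F=-1$ and $\det\wP=-\tau(2-\lambda)(1+\lambda)^2$. Formula \eqref{ab} gives $a_1=-2$ and $b_1=-\frac13$. The random eigenvalue $-1$ therefore has a block of size two with sign $+1$ for $-\frac16<\tau<0$, and with sign $-1$ for $\tau<-\frac16$ and for $\tau>0$. At $\tau=-\frac16$ it is semisimple, and indeed $\wP(-1)=-\frac12yy^\top$ with $y=[\,1\ \ {-1}\ \ {-1}\,]^\top$.
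\end{example}

\begin{example}\rm
The signs can decide whether a Jordan structure occurs. In case (H) or (RS), let $k=M=2$ and $T=\sigma_1Z_{\alpha,2}\oplus\sigma_2Z_{\alpha,2}$, where $\alpha\in\R$ is neither true nor prescribed. Equal signs give $u=(2,2)$, $v=(0,0)$, and $(\nu_1,\nu_2)=(1,2)$. Opposite signs give $u=v=(2,0)$ and $(\nu_1,\nu_2)=(2,2)$. For the minimal indices $(1,1)$ all choices of signs occur, whereas for $(2,0)$ only opposite signs do.
\end{example}

\begin{example}\rm
Blocks of different parities interact. With $\alpha$ as before, let $M=10$ and
\[
T=Z_{\alpha,10}\oplus Z_{\alpha,5}\oplus(-Z_{\alpha,5}).
\]
Then $u=(10,5)$ and $v=(5,0)$, so $\nu_1=7$ and $\nu_j=10$ for $j\ge2$. This random part occurs if and only if $m_1\le7$. A Lagrangian subspace built separately in the even block and in the two odd blocks has no Jordan block larger than $5$. The values $m_1=6$ and $m_1=7$ are reached by the construction in Case~(B) of Lemma~\ref{lem:attain}.
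\end{example}

\section{Conclusions}\label{sec:concl}
For Hermitian, real symmetric, and complex symmetric singular pencils, we have determined the canonical forms produced by admissible perturbations \eqref{pert} and by admissible projections. The true and prescribed parts split off with their sign characteristics, and the possible random parts are given by the inequalities \eqref{ineq}. For generic symmetric perturbations the random eigenvalues are double, as conjectured in \cite{HMP3}, and their Jordan structure and signs are known for every $\tau\ne0$.

The classification does not cover perturbations that raise the multiplicity of a true or prescribed eigenvalue, nor structured perturbations of rank $k$ that are not of the form \eqref{pert}. For the structures of Theorem~\ref{thm:other} we have treated only the generic case.

\end{document}
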